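# The optimal order of complexity of second-order direct search with separated polling directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gratton, Royer, and Vicente showed that their Approximate Hessian Direct Search method reaches an approximate second-order critical point in $\mathcal O(n^5\epsilon^{-3})$ function evaluations, and left the sharpness of this bound open. We prove that, with coordinate polling, the bound is attained jointly in the dimension $n$ and the tolerance $\epsilon$.

We then determine how far it can be lowered. We consider deterministic direct-search methods that poll a fixed positive spanning set first and, if this fails, further directions chosen from the whole history. The directions of one iteration are unit vectors, polynomial in number, and separated up to a bounded multiplicity. For large $n$ and small $\epsilon$, the optimal evaluation complexity in this class is $\Theta(n^4\epsilon^{-3}/\log^3 n)$ for a fixed cubic forcing function. It is $\Theta(n^3\epsilon^{-3}/\log^2 n)$ when the forcing function, subject to a monotonicity condition, may depend on $n$ and $\epsilon$. Both orders are attained by a method that stores a direction of curvature and seldom recomputes it.

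## 1 Introduction

Direct-search methods minimize a function $f:\mathbb R^n\to\mathbb R$ by evaluating it along a finite set of directions around the current iterate. A trial point is accepted if it lowers $f$ by more than $\rho(\alpha)$, where $\alpha$ is the step size and $\rho$ is a forcing function. The step size grows after a success and shrinks after a failure [12].

Gratton, Royer, and Vicente [9] gave a second-order complexity analysis for a method of this type, called Approximate Hessian Direct Search (AHDS). When a positive spanning set (PSS) yields no progress, AHDS polls $\mathcal O(n^2)$ more directions, forms an approximate Hessian, and polls an eigenvector of it. With coordinate directions and a cubic forcing function, it needs $\mathcal O(n^5\epsilon^{-3})$ evaluations to bring the gradient norm below $\epsilon$ and the least Hessian eigenvalue above $-\epsilon$. Whether this bound is sharp is left open in [9, Section 4]. Later work improved the dependence on the gradient tolerance [10]. The same order $n^5\epsilon^{-3}$ holds for derivative-free trust-region methods [11], and it is still the full-space benchmark in [4].

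Two kinds of sharpness results are close to ours. Cartis, Gould, and Toint [3] constructed functions on which derivative-based methods take order $\epsilon^{-3}$ iterations, but the dimension plays no role there. Dodangeh, Vicente, and Zhang [5] proved that no PSS improves the factor $n^2$ in the first-order bound for direct search. Their result concerns the expression in the upper bound. We look for functions on which the evaluations are actually spent.

Our first goal is to find the exact order of complexity of AHDS. Our second goal is to find the best order available to methods of the same design, which poll a fixed PSS before looking for curvature. We let the remaining directions depend on everything observed so far. We ask that they be chosen deterministically, have unit length, be polynomial in number, and not cluster within one iteration. The table gives the worst-case number of evaluations, up to constant factors, for large $n$ and small $\epsilon$.

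| | $\rho(\alpha)=c\alpha^3$, $c$ fixed | Best forcing function (Assumption 2.2) |
|---|---|---|
| AHDS with coordinate polling | $n^5\epsilon^{-3}$ | $n^4\epsilon^{-3}$ |
| Best method in the class (Assumption 2.3) | $n^4\epsilon^{-3}/\log^3 n$ | $n^3\epsilon^{-3}/\log^2 n$ |

The upper bounds in the first row follow from [9]. To our knowledge, the four lower bounds and the other two upper bounds are new. No relation between $n$ and $\epsilon$ is required, so the results cover a fixed large dimension with $\epsilon\to0$.

The second row describes a class of direct-search methods, not all derivative-free algorithms. Finite-difference methods [7] and randomized methods [13, 15] lie outside this class and can depend more mildly on $n$.

Section 2 introduces the framework and treats AHDS. Section 3 presents the faster method, and Section 4 proves its optimality. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced norm on matrices and multilinear forms. Constants in $\mathcal O$, $\Omega$, and $\Theta$ may depend on the fixed parameters of the algorithms and assumptions, but never on $n$ or the tolerances.

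## 2 Sharpness of the complexity bound for AHDS

### 2.1 A two-phase direct-search framework

All methods in this paper have the following form. We take $x_0=0$ without loss of generality.

**Algorithm 2.1 (Two-Phase Direct Search)**

Fix $0<\alpha_0<\alpha_{\max}$, $0<\theta<1<\gamma$, a forcing function $\rho$, and a PSS $D$. For $k=0,1,\dots$:

1. Poll the *primary* directions $d\in D$, in any order, testing
$$f(x_k+\alpha_kd)<f(x_k)-\rho(\alpha_k). \tag{2.1}$$
If some direction passes, let $d_k$ be one that does and go to Step 3.
2. Poll finitely many *secondary* directions, possibly none. If some direction passes (2.1), let $d_k$ be one that does.
3. If $d_k$ was found, the iteration is *successful*: set $x_{k+1}=x_k+\alpha_kd_k$ and $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$. Otherwise it is *unsuccessful*: set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

All choices are deterministic. They may depend on $n$, on the tolerances, and on all function values already computed, including those of the current iteration.

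Given $\epsilon_g,\epsilon_H\in(0,1)$, we count the evaluations made before an iterate satisfies
$$\|\nabla f(x_k)\|<\epsilon_g\qquad\text{and}\qquad\lambda_k:=\lambda_{\min}(\nabla^2f(x_k))>-\epsilon_H. \tag{2.2}$$
When a single tolerance $\epsilon$ appears, $\epsilon_g=\epsilon_H=\epsilon$. In [9], the two conditions may be met at different iterates. Our lower bounds also hold for that criterion, since in each example one condition fails throughout.

**Assumption 2.1** *The function $f$ is twice continuously differentiable, $\nabla f$ and $\nabla^2f$ are Lipschitz continuous with constants $\nu_g$ and $\nu_H$, and $f(x_0)-\inf f\le\Delta$.*

The upper bounds hold for any values of these constants. Worst cases are taken over the class $\mathcal F$ given by $\nu_g=\nu_H=2$ and $\Delta=4$.

**Assumption 2.2** *The function $\rho(\alpha)/\alpha^2$ is positive, continuous, and nondecreasing on $(0,\infty)$, and tends to $0$ as $\alpha\to0$.*

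This covers all the forcing functions $c\alpha^p$, $p>2$, used in the complexity analysis of [9]. It also allows $\rho$ to depend on $n$ and on the tolerances.

**Assumption 2.3** *There are constants $\delta\in(0,1]$, $J$, and $b$ such that:*

*i) all directions are unit vectors, and distinct elements of $D$ are at least $\delta$ apart;*

*ii) at each iteration, $D$ and the secondary directions together contain at most $n^b$ vectors, and no closed ball of radius $\delta$ contains more than $J$ of them.*

The last condition excludes large finite-difference stencils on a scale much smaller than $\alpha_k$. It allows a bounded number of arbitrary unit directions, such as approximate eigenvectors.

By AHDS we mean [9, Algorithm 3.1] with $D=D_\oplus=\{\pm e_1,\dots,\pm e_n\}$ and basis $e_1,\dots,e_n$. Its secondary directions are the vectors $e_i+e_j$, $i<j$, followed by $\pm v_k$. Here $v_k$ is a unit eigenvector for the least eigenvalue of the matrix $H_k$ given by
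$$(H_k)_{ii}=\frac{f(x_k+\alpha_ke_i)-2f(x_k)+f(x_k-\alpha_ke_i)}{\alpha_k^2},$$
$$(H_k)_{ij}=\frac{f(x_k+\alpha_ke_i+\alpha_ke_j)-f(x_k+\alpha_ke_i)-f(x_k+\alpha_ke_j)+f(x_k)}{\alpha_k^2}\quad(i\ne j).$$
These directions satisfy Assumption 2.3 once the sums $e_i+e_j$ are normalized. In this section we analyze AHDS without that normalization.

### 2.2 Slow runs

Our examples have a gentle slope along $e_1$, chosen so that short steps succeed and long steps fail. The step size then oscillates around a prescribed value $\bar\alpha$.

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and likewise $d=(d_t,d_y)$. Define $\varphi$ by
$$\varphi(0)=0,\qquad\varphi'(0)=-1,\qquad\varphi''(t)=\max\{0,1-|t-3|\}.$$
Then $\varphi(t)=-t$ for $t\le2$, $\varphi\ge-3$, and $\varphi''$ is $1$-Lipschitz with values in $[0,1]$. Given $\bar\alpha>0$, set
$$s=\rho(\bar\alpha)/\bar\alpha,\qquad N=\lfloor1/\rho(\bar\alpha)\rfloor .$$
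By Assumption 2.2,
$$s\alpha>\rho(\alpha)\iff\alpha<\bar\alpha. \tag{2.3}$$

We call iteration $k$ *regular* if either $\alpha_k<\bar\alpha$ and it is successful with $d_k=e_1$, or $\alpha_k\ge\bar\alpha$ and it is unsuccessful.

**Lemma 2.1** *Suppose that*
$$\bar\alpha\le\alpha_0\qquad\text{and}\qquad s\le\min\{1,1/(2\alpha_{\max})\}, \tag{2.4}$$
*and that iterations $0,\dots,k-1$ are regular, where $k\le N$.*

*i) We have $x_k=(t_k,0)$ with $t_k\ge0$, and $\alpha_k\ge\theta\bar\alpha$. Moreover, $\varphi(st)=-st$ for all $t\le t_k+2\alpha_k$.*

*ii) From the first success on, the step sizes of these iterations lie in $[\theta\bar\alpha,\gamma\bar\alpha]$, and at most $r$ consecutive ones have the same outcome. The integer $r$ depends only on $\theta$ and $\gamma$.*

*In particular, if the first $N$ iterations are regular, at least $\lfloor N/(r+1)\rfloor$ of them are unsuccessful.*

**Proof.** The step size is reduced only when it is at least $\bar\alpha$, and increased only when it is below $\bar\alpha$. This gives the bounds on the step sizes. It also gives (ii) for any $r$ with $\gamma^r\theta\ge1$ and $\gamma\theta^r<1$. Finally, $st_k\le ks\bar\alpha\le1$ and $2s\alpha_k\le1$. □

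The pairs $(t_k,\alpha_k)$ of regular iterations are all different. The evaluations counted below are therefore made at distinct points, and caching values does not affect the lower bounds.

For $a>0$ and a curvature tolerance $\epsilon$, define
$$\bar\alpha(a)=\max\{\alpha\in(0,a]:\rho(\alpha)\le\epsilon\alpha^2\}.$$
With $\bar\alpha=\bar\alpha(a)$, we have
$$s\le\epsilon\bar\alpha\qquad\text{and}\qquad\rho(\bar\alpha)\le\min\{\rho(a),\epsilon a^2\}. \tag{2.5}$$
If $a=\mathcal O(\epsilon)$, then (2.4) holds for small $\epsilon$, uniformly in $\rho$.

If $\bar\alpha<a$, then $\rho(\alpha)\ge\epsilon\alpha^2$ for all $\alpha\ge\bar\alpha$. In that case, every unit vector $d$ and every $\alpha\ge\bar\alpha$ satisfy
$$s\alpha|d_t|+\frac\epsilon2\alpha^2\|d_y\|^2\le\rho(\alpha)\Big(|d_t|+\frac{1-d_t^2}2\Big)\le\rho(\alpha). \tag{2.6}$$

### 2.3 The worst case of AHDS

**Theorem 2.1** *Let $n\ge3$, and let the tolerances be below a sufficiently small constant.*

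*i) If $\rho(\alpha)=c\alpha^3$ with $c$ fixed, the worst-case number of evaluations of AHDS over $\mathcal F$ is*
$$\Theta\big(\max\{n^{7/2}\epsilon_g^{-3},\,n^5\epsilon_H^{-3}\}\big).$$

*ii) With a single tolerance $\epsilon$, this number is $\Omega(n^4\epsilon^{-3})$, uniformly over all $\rho$ satisfying Assumption 2.2. It is $\mathcal O(n^4\epsilon^{-3})$ for $\rho(\alpha)=n\alpha^3$.*

**Proof.** *Upper bounds.* By [9, Lemma 3.1], every unsuccessful iteration satisfies
$$\|\nabla f(x_k)\|\le\sqrt n\Big(\frac{\rho(\alpha_k)}{\alpha_k}+\frac{\nu_g}2\alpha_k\Big),\qquad\lambda_k\ge-\frac{2\rho(\alpha_k)}{\alpha_k^2}-\frac{(10n+1)\nu_H}3\alpha_k. \tag{2.7}$$
The first inequality uses only the failure of $D_\oplus$.

In both cases of the theorem, (2.7) implies (2.2) when $\alpha_k\le a:=c_1\min\{\epsilon_g/\sqrt n,\epsilon_H/n\}$, for a small constant $c_1$. Until (2.2) holds, the step sizes are thus at least $\theta a$. There are at most $\Delta/\rho(\theta a)$ successes, and hence $\mathcal O(\Delta/\rho(\theta a)+\log(1/a))$ failures. Each iteration costs $\mathcal O(n^2)$ evaluations.

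*An example for the curvature.* Put $\epsilon=\epsilon_H\le1/5$, and now let $a=8\epsilon/(n-2)$ and $\bar\alpha=\bar\alpha(a)$. Define
$$\omega(z)=\begin{cases}z^3/6,&0\le z\le1,\\ z^2/2-z/2+1/6,&z\ge1,\end{cases}$$
and
$$f(t,y)=\varphi(st)+\psi(y),\qquad\psi(y)=\omega(\|y\|)-\frac{\epsilon}{n-2}\sum_{i<j}y_iy_j .$$
The Hessian of the quadratic term has norm $\epsilon$ and least eigenvalue $-\epsilon$. Hence $\psi(y)\ge\omega(\|y\|)-\epsilon\|y\|^2/2$. Since $\omega(z)\ge z^2/6$ for $z\ge1$, we get $\psi\ge-1$.

With $z=\|y\|$, the Hessian of $\omega(\|y\|)$ is
$$\frac{\omega'(z)}zI+\Big(\omega''(z)-\frac{\omega'(z)}z\Big)\frac{yy^\top}{z^2}.$$
Its eigenvalues lie in $[0,1]$, and it vanishes at $y=0$. Both coefficients are $\frac12$-Lipschitz, the second lies in $[0,z/2]$, and the derivative of $yy^\top/z^2$ has norm at most $1/z$. This Hessian is therefore $\frac32$-Lipschitz. We conclude that $f\in\mathcal F$ and that $\lambda_{\min}(\nabla^2f(t,0))=-\epsilon$ for all $t$.

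We show by induction, using Lemma 2.1, that the first $N$ iterations are regular. Write $\alpha=\alpha_k$. Since $\psi\ge0$ on the coordinate axes, the only primary direction that can pass (2.1) is $e_1$. By (2.3), it passes exactly when $\alpha<\bar\alpha$. Suppose then that $\alpha\ge\bar\alpha$. The directions $e_1+e_j$ fail for the same reasons. It remains to consider $e_i+e_j$ with $2\le i<j$, and $\pm v_k$.

If $\bar\alpha<a$, then $e_i+e_j$ gives a decrease of at most $\epsilon\alpha^2\le\rho(\alpha)$, and $\pm v_k$ fail by (2.6).

If $\bar\alpha=a$, set
$$A=\frac{2\omega(\alpha)}{\alpha^2},\qquad B=\frac{\omega(\sqrt2\alpha)-2\omega(\alpha)}{\alpha^2}.$$
Then $H_k=\operatorname{diag}(0,\hat H)$, where $\hat H$ has diagonal entries $A$ and off-diagonal entries $B-\epsilon/(n-2)$. The eigenvalues of $\hat H$ are
$$A-B+\frac\epsilon{n-2}\qquad\text{and}\qquad A+(n-2)B-\epsilon .$$
Since $\omega(z)/z^2$ is nondecreasing and $\omega(z)/z^3$ is nonincreasing, $0\le B<A$. If $\alpha\le1/\sqrt2$, then $B=(\sqrt2-1)\alpha/3>\alpha/8\ge\epsilon/(n-2)$. Otherwise $A\ge1/(3\sqrt2)>\epsilon$. In both cases $\hat H$ is positive definite, so $v_k=\pm e_1$ and the eigenvector poll fails. Along $e_i+e_j$, the function changes by $\frac{\alpha^2}2(e_i+e_j)^\top H_k(e_i+e_j)>0$. This completes the induction.

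Thus $\lambda_k=-\epsilon$ for all $k\le N$. There are $\Omega(N)$ unsuccessful iterations, each evaluating at least $(n-1)(n-2)/2$ new points. By (2.5), $N=\Omega(n^2\epsilon^{-3})$ for every $\rho$, and $N=\Omega(n^3\epsilon^{-3})$ for $\rho(\alpha)=c\alpha^3$.

*An example for the gradient.* For $\rho(\alpha)=c\alpha^3$, take instead
$$\bar\alpha=\frac{2\epsilon_g}{\theta\sqrt{n-1}},\qquad\psi(y)=\frac12\|y\|^2+\frac{\epsilon_g}{\sqrt{n-1}}\sum_iy_i .$$
For small $\epsilon_g$, (2.4) holds and $f\in\mathcal F$. At step sizes $\alpha\ge\theta\bar\alpha$, the term $\psi$ is nonnegative along all directions $\pm e_i$ and $e_i+e_j$, and $H_k=\operatorname{diag}(0,I)$. The first $N=\Omega(n^{3/2}\epsilon_g^{-3})$ iterations are again regular, and $\|\nabla f(x_k)\|\ge\epsilon_g$ throughout. Counting as before gives $\Omega(n^{7/2}\epsilon_g^{-3})$ evaluations. □

Part (i) shows that both terms of [9, Theorem 4.4] are attained for a cubic forcing function and coordinate polling. In particular, the exponent $3$ of $1/\epsilon_g$ is a property of the method and does not come from its analysis.

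## 3 A direct-search method that reuses curvature information

In the examples above, AHDS builds a Hessian approximation in a fixed fraction of its iterations and gains nothing from it. We now make these computations rare. This also lets us afford a larger stencil, which is more accurate at the same step size.

### 3.1 Stencils for the Hessian

**Definition 3.1** *A finite set $S=-S$ of unit vectors is a $K$-stencil if every symmetric matrix $E$ satisfies*
$$\|E\|\le K\max_{d\in S}|d^\top Ed|.$$

For instance,
$$S_0=D_\oplus\cup\{\pm(e_i+e_j)/\sqrt2:i<j\}$$
is a $2n$-stencil with $n(n+1)$ elements, because each entry of $E$ is bounded in absolute value by twice the maximum above.

To gain a logarithm, we group the coordinates into blocks of logarithmic size. This is a standard device for approximating a ball by a polytope with few vertices; see [2] for that problem.

**Proposition 3.1** *For $n\ge3$ there is a $K$-stencil $S_1$ with $\sqrt n\le K=\mathcal O(n/\log n)$ and $|S_1|=\mathcal O(n^{5/2})$, whose elements are at least $1/16$ apart.*

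**Proof.** Let $\ell=\max\{1,\lfloor\log n/(4\log33)\rfloor\}$. Split the coordinates into $q=\lceil n/\ell\rceil$ blocks of size at most $\ell$. Let $\Sigma$ be the set of unit vectors supported on at most two blocks. Take $S_1$ maximal among the symmetric subsets of $\Sigma$ whose elements are at least $1/16$ apart.

By comparing volumes, each pair of blocks supports at most $33^{2\ell}$ elements of $S_1$. Hence $|S_1|\le q^233^{2\ell}=\mathcal O(n^{5/2})$.

Given $E$, let $M=\max_{z\in\Sigma}|z^\top Ez|$, attained at $z$. Each block of $E$ has norm at most $M$, so $\|E\|\le qM$. By maximality, some $d\in S_1$ has $\|z-d\|<1/16$. The vectors $z\pm d$ are supported on at most four blocks, and the corresponding principal submatrix of $E$ has norm at most $4M$. Therefore
$$M\le|d^\top Ed|+|(z-d)^\top E(z+d)|\le|d^\top Ed|+M/2 .$$
The result follows with $K=2q$. □

Given the values of $f$ at $x$ and on $x+\alpha S$, let $H$ be a symmetric matrix minimizing
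$$\max_{d\in S}\Big|d^\top Hd-\frac{f(x+\alpha d)-2f(x)+f(x-\alpha d)}{\alpha^2}\Big|. \tag{3.1}$$
This is a linear program. For $S_0$ it reduces to interpolation.

**Lemma 3.1** *Let Assumption 2.1 hold, let $S$ be a $K$-stencil, and let $v$ be a unit eigenvector for the least eigenvalue of $H$. Then*
$$v^\top\nabla^2f(x)v\le\lambda_{\min}(\nabla^2f(x))+\tfrac43K\nu_H\alpha .$$

**Proof.** By Taylor's theorem, the value of (3.1) at $\nabla^2f(x)$ is at most $\nu_H\alpha/3$. The same then holds at $H$, so $\|H-\nabla^2f(x)\|\le\frac23K\nu_H\alpha$. Apply this bound once to the Rayleigh quotient of $v$ and once to the least eigenvalue. □

### 3.2 The method

Reusing a Hessian over many iterations is the idea behind lazy Newton methods [6, 7]. In direct search, curvature information is carried across iterations in [8]. Our rule keeps a separate counter for each dyadic range of step sizes, so that a computation at a large step size cannot postpone one at a small step size.

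**Algorithm 3.1 (Lazy Hessian Direct Search)**

Fix a $K$-stencil $S$. Set $T=\lceil|S|/n\rceil$, $v=e_1$, and $m_j=0$ for all $j\in\mathbb Z$. Run Algorithm 2.1 with $D=D_\oplus$ and the following Step 2.

- **2a.** Poll $\pm v$. If one of them passes (2.1), accept it and go to Step 3.
- **2b.** Let $j=\lfloor\log_2\alpha_k\rfloor$. If $T$ divides $m_j$, perform a *rebuild*: poll all of $S$, compute $H$ from (3.1), replace $v$ by a unit eigenvector for the least eigenvalue of $H$, and poll $\pm v$. If any of these directions passes (2.1), accept one that does.
- **2c.** Increase $m_j$ by one and go to Step 3.

With $S=S_0$ or $S=S_1$ and $n$ large, this method satisfies Assumption 2.3 with $\delta=1/40$, $J=4$, and $b=3$.

### 3.3 Worst case complexity

**Theorem 3.1** *Let Assumption 2.1 hold, let $n\ge3$ and $\epsilon\in(0,1)$, and let $S$ be a $K$-stencil with $K\ge\sqrt n$. The number of evaluations that Algorithm 3.1 makes before (2.2) holds is*

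*i) $\mathcal O\big((nK^3+|S|\log K)\,\epsilon^{-3}\big)$ if $\rho(\alpha)=c\alpha^3$ with $c$ fixed;*

*ii) $\mathcal O\big((nK^2+|S|\log K)\,\epsilon^{-3}\big)$ if $\rho(\alpha)=\alpha^2\min\{K\alpha,\epsilon/8\}$.*

**Proof.** Set
$$\alpha^+=\min\Big\{\alpha_0,\ \Big(1-\frac1\gamma\Big)\frac{\epsilon}{4\nu_H},\ \frac\epsilon{8c}\Big\},$$
omitting the last term in case (ii). In both cases,
$$\rho(\alpha)\le\epsilon\alpha^2/8\ \text{ for }\alpha\le\alpha^+,\qquad\rho(\alpha^+/\gamma)=\Omega(\epsilon^3).$$

Let $\alpha_*$ be the largest power of two not exceeding $c_1\epsilon/K$. Choose the constant $c_1$ small enough that:

- $\alpha_*\le\alpha^+$;
- $\frac43K\nu_H\alpha_*\le\epsilon/4$;
- the gradient bound in (2.7) is below $\epsilon$ whenever $\alpha_k<\alpha_*$.

The last requirement can be met because $K\ge\sqrt n$.

Call an iteration *small* if $\alpha_k<\alpha_*$. Suppose that (2.2) fails for all $k<I$. We bound the work done in these $I$ iterations.

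*Small rebuilds.* Suppose a rebuild occurs at a small iteration $k<I$. Step 1 has failed, so $\|\nabla f(x_k)\|<\epsilon$, and hence $\lambda_k\le-\epsilon$. By Lemma 3.1, the new vector $v$ satisfies $v^\top\nabla^2f(x_k)v\le-3\epsilon/4$. Therefore
$$v^\top\nabla^2f(x)v\le-\epsilon/2\qquad\text{whenever }\|x-x_k\|\le\epsilon/(4\nu_H). \tag{3.2}$$

We claim that iterations $l=k,k+1,\dots$ are successful, with no further rebuild, for as long as $\alpha_l<\alpha^+$. Assume this for $k,\dots,l-1$, and let $\alpha_l<\alpha^+$. The step size has been multiplied by $\gamma$ at each of those iterations, so
$$\|x_l-x_k\|+\alpha_l\le\frac{\alpha_l}{1-1/\gamma}\le\frac\epsilon{4\nu_H}.$$
By (3.2),
$$f(x_l+\alpha_lv)+f(x_l-\alpha_lv)-2f(x_l)\le-\epsilon\alpha_l^2/2 .$$
One of $\pm v$ thus gives a decrease of at least $\epsilon\alpha_l^2/4>\rho(\alpha_l)$. Iteration $l$ is successful and, if $l>k$, it does not reach Step 2b. This proves the claim.

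The last iteration of this sequence has step size at least $\alpha^+/\gamma$. Sequences started by different rebuilds are disjoint, and the total decrease over the whole infinite run is at most $\Delta$. The number $M$ of small rebuilds therefore satisfies
$$M\le\Delta/\rho(\alpha^+/\gamma)=\mathcal O(\epsilon^{-3}).$$

*Iterations.* Let $\alpha^-=\theta\alpha_*/\gamma$ and $\Lambda=1+\log(K/\epsilon)$. We divide the iterations into four groups.

(a) There are at most $TM$ small unsuccessful iterations. Indeed, each of them visits Step 2b, and in each dyadic range the first of every $T$ visits is a rebuild.

(b) There are at most $\Delta/\rho(\alpha^-)$ successful iterations with $\alpha_k\ge\alpha^-$.

(c) There are $\mathcal O(TM)$ successful iterations with $\alpha_k<\alpha^-$. To see this, consider $\max\{0,\log(\theta\alpha_*/\alpha_k)\}$. It starts at zero and increases only in group (a), by at most $\log(1/\theta)$ each time. Each iteration of group (c) lowers it by $\log\gamma$.

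(d) Each unsuccessful iteration with $\alpha_k\ge\alpha_*$ lowers $\max\{0,\log(\alpha_k/(\theta\alpha_*))\}$ by $\log(1/\theta)$. This quantity starts at $\mathcal O(\Lambda)$ and increases only at successes, by at most $\log\gamma$ each time. The size of this group is thus at most a constant times the sum of $\Lambda$ and the number of successes.

Altogether,
$$I=\mathcal O\big(1/\rho(\alpha^-)+TM+\Lambda\big).$$

*Evaluations.* There are $\mathcal O(\Lambda)$ dyadic ranges between $\alpha_*$ and $\alpha_{\max}$. The total number of rebuilds is therefore at most $M+I/T+\mathcal O(\Lambda)$. Each costs at most $|S|+2$ evaluations, and the rest of an iteration costs at most $2n+2$. A stencil spans $\mathbb R^n$, so $|S|\le nT\le2|S|$. The total cost is
$$\mathcal O\big(n/\rho(\alpha^-)+|S|(\epsilon^{-3}+\Lambda)\big).$$
Finally, $\rho(\alpha^-)=\Omega(\epsilon^3/K^3)$ in case (i), and $\rho(\alpha^-)=\Omega(\epsilon^3/K^2)$ in case (ii). □

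**Corollary 3.1** *With $S=S_0$, the two bounds of Theorem 3.1 are $\mathcal O(n^4\epsilon^{-3})$ and $\mathcal O(n^3\epsilon^{-3})$. With $S=S_1$, they are $\mathcal O(n^4\epsilon^{-3}/\log^3n)$ and $\mathcal O(n^3\epsilon^{-3}/\log^2n)$.*

In case (i), the method uses neither the tolerance nor the constants of Assumption 2.1. In case (ii), it uses only the tolerance.

## 4 A lower bound for all separated polling rules

We now show that no choice of secondary directions improves on the bounds for $S_1$. The proof is a resisting-oracle argument in the tradition of [14]. We run the method on a convex function, and then insert negative curvature along its path without changing any value it has seen.

Since $n$ may be fixed while $\epsilon\to0$, the directions polled over the whole run may come close to every unit vector. We therefore use a different direction of negative curvature on each short stretch of the path. A partition of unity of Whitney type [16] restores the observed values.

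**Theorem 4.1** *Fix $\theta,\gamma,\alpha_0,\alpha_{\max},\delta,J,b$. There are constants $C_0,n_0,\epsilon_0>0$ with the following property. Let $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, and consider any instance of Algorithm 2.1 satisfying Assumptions 2.2 and 2.3. Set*
$$a=\frac{C_0\,\epsilon\log n}{n},\qquad\bar\alpha=\bar\alpha(a),\qquad N=\lfloor1/\rho(\bar\alpha)\rfloor .$$
*Then there is $f\in\mathcal F$ for which $\lambda_k\le-\epsilon$ for all $k\le N$, and $\Omega(N)$ of the first $N$ iterations are unsuccessful.*

**Proof.** After a rotation, we may assume that $e_1\in D$. Let $\kappa=n/\log n$. We take $C_0\ge1$ and fix it in Step 5. The constants in $\mathcal O(\cdot)$ do not depend on $C_0$ or $\rho$. The values $n_0$ and $\epsilon_0$ are chosen last, and $\epsilon_0$ is small enough for (2.4) to hold. By Lemma 2.1, it suffices to make the first $N$ iterations regular, with $\lambda_k\le-\epsilon$ for $k\le N$.

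*Step 1: preliminaries.* If $u$ is uniform on the unit sphere of $\mathbb R^{n-1}$ and $z$ is a unit vector, then $\Pr(|u^\top z|>\tau)\le2e^{-(n-1)\tau^2/2}$ [1, Lemma 2.2]. By a union bound, for any $m$ unit vectors $z_i$ there is a unit vector $u$ with
$$(u^\top z_i)^2\le\frac{2\log(4m)}{n-1},\qquad i=1,\dots,m. \tag{4.1}$$

Put $\mu=8\epsilon/(\theta\delta^2)$. We claim that
$$\frac\mu4\alpha^2\|d_y\|^2\ge s\alpha d_t\qquad\text{for }d\in D\setminus\{e_1\},\ \alpha\ge\theta\bar\alpha. \tag{4.2}$$
This is clear if $d_t\le0$. Otherwise $\|d_y\|^2\ge1-d_t=\|d-e_1\|^2/2\ge\delta^2/2$. The left side is then at least $\epsilon\alpha^2/\theta\ge\epsilon\bar\alpha\alpha\ge s\alpha$, by (2.5).

Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For any center $x'$ and radius $R$, the $i$th derivative of $x\mapsto\beta(\|x-x'\|^2/R^2)$ has norm $\mathcal O(R^{-i})$ for $i\le3$, independently of $n$.

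Consequently, for a unit vector $u$ and a center $x'$ on the $t$-axis, the functions
$$\frac{\mu+\epsilon}2\,\beta\Big(\frac{\|y\|^2}{R^2}\Big)(u^\top y)^2\qquad\text{and}\qquad\frac{\mu+2\epsilon}2\,\beta\Big(\frac{\|x-x'\|^2}{R^2}\Big)(u^\top y)^2 \tag{4.3}$$
have $i$th derivatives of norm $\mathcal O(\epsilon R^{2-i})$, for $0\le i\le3$. Set $R=C_1\epsilon$, with the constant $C_1$ large enough that their third derivatives have norm at most $1/4$. We take $n_0$ large enough that $a\le R$.

*Step 2: the case $\bar\alpha<a$.* Here the forcing function is so large that the curvature need not be hidden. For large $n$, (4.1) gives a unit vector $u$ with $(u^\top d_y)^2\le\|d_y\|^2/4$ for all $d\in D$. Let
$$f(t,y)=\varphi(st)+\psi(y),\qquad\psi(y)=\frac\mu2\|y\|^2-\frac{\mu+\epsilon}2\,\beta\Big(\frac{\|y\|^2}{R^2}\Big)(u^\top y)^2 .$$
For small $\epsilon$ we have $f\in\mathcal F$, and the least Hessian eigenvalue on the axis is $-\epsilon$.

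For $d\in D$, we have $\psi(\alpha d_y)\ge\mu\alpha^2\|d_y\|^2/4$. By (4.2) and (2.3), $e_1$ is the only primary direction that passes when $\theta\bar\alpha\le\alpha_k<\bar\alpha$. Since $\psi(y)\ge-\epsilon\|y\|^2/2$, inequality (2.6) shows that no unit direction passes when $\alpha_k\ge\bar\alpha$. The first $N$ iterations are regular, which settles this case.

From now on, $\bar\alpha=a=C_0\epsilon/\kappa$.

*Step 3: a reference run.* Run the method on
$$f_0(t,y)=\varphi(st)+\frac\mu2\|y\|^2 .$$
By (2.3) and (4.2), its first $N$ iterations are regular. Let $P$ be the finite set of points polled in them. Define
$$h(x)=\sigma(\bar\alpha+\|y\|),\qquad\sigma=\theta\delta/8 .$$
We need two counting facts.

**(A)** *There is a constant $J'$ such that every closed ball $B(x,h(x))$ contains at most $J'$ points of $P$.*

Suppose the ball contains a point polled at iteration $k$. Then $\|y\|\le\alpha_k+h(x)$. Also $\bar\alpha\le\alpha_k/\theta$, so $h(x)\le2\sigma\alpha_k/\theta+h(x)/2$. This gives $h(x)\le\delta\alpha_k/2$. By Assumption 2.3, iteration $k$ contributes at most $J$ points to the ball.

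Only $\mathcal O(1)$ iterations can contribute. Before the first success, $x_k=0$ and $\alpha_k=\theta^k\alpha_0$, and a contributing iteration has $\alpha_k/2\le\|x\|\le3\alpha_k/2$. From the first success on, a contributing iteration has $|t-t_k|\le2\gamma\bar\alpha$. By Lemma 2.1, $t_k$ then advances by at least $\theta\bar\alpha$ in every $r+1$ consecutive iterations. This proves (A).

**(B)** *Every ball of radius $2R$ contains $\mathcal O(n^{b+1})$ points of $P$.*

Before the first success, the polled points lie on spheres centered at $0$ whose radii differ by at least $(1-\theta)\bar\alpha$. Afterwards, they lie within $\gamma\bar\alpha$ of iterates that advance as just described. Hence $\mathcal O(1+R/\bar\alpha)=\mathcal O(n)$ iterations contribute, each with at most $n^b$ points. This proves (B).

*Step 4: inserting negative curvature.* For $p\in P$, let $V_p\subset\mathbb R^{n-1}$ be the span of the $y$-components of the points of $P\cap B(p,h(p))$. Let $\Pi_p$ be the orthogonal projection onto $V_p$. By (A), $\dim V_p\le J'$.

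For each integer $j\ge0$, apply (4.1) to orthonormal bases of all the spaces $V_p$ with $\|p-jRe_1\|\le2R$. By (B), we obtain a unit vector $u_j\in\mathbb R^{n-1}$ such that
$$\|\Pi_pu_j\|^2=\mathcal O(1/\kappa)\qquad\text{whenever }\|p-jRe_1\|\le2R. \tag{4.4}$$
Define
$$\beta_j(x)=\beta\Big(\frac{\|x-jRe_1\|^2}{R^2}\Big),\qquad g(x)=\frac{\mu+2\epsilon}2\sum_{j\ge0}\beta_j(x)(u_j^\top y)^2 .$$
Each point lies in at most two of the open balls of radius $R$ centered at the points $jRe_1$. The bounds on (4.3) give
$$|g|=\mathcal O(\epsilon^3),\qquad\|\nabla^2g\|=\mathcal O(\epsilon),\qquad\|\nabla^3g\|\le1/2. \tag{4.5}$$

*Step 5: restoring the observed values.* Order $P$ arbitrarily, and set
$$\zeta_p(x)=\beta\Big(\frac{4\|x-p\|^2}{h(p)^2}\Big),\qquad\chi_p=\zeta_p\prod_{p'<p}(1-\zeta_{p'}).$$
Then $\sum_p\chi_p=1-\prod_p(1-\zeta_p)$, which equals $1$ on $P$.

If $x$ is in the support of $\zeta_p$, then $\|x-p\|\le h(p)/2$. Since $h$ is $\sigma$-Lipschitz, it follows that $h(p)/2\le h(x)\le2h(p)$ and $p\in B(x,h(x))$. By (A), at most $J'$ of these supports contain $x$. The product rule gives
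$$\|\nabla^i\chi_p(x)\|=\mathcal O(h(x)^{-i}),\qquad0\le i\le3. \tag{4.6}$$

Now define
$$w(x)=\frac{\mu+2\epsilon}2\sum_{j\ge0}\sum_{p\in P}\beta_j(x)\,\chi_p(x)\,\big((\Pi_pu_j)^\top y\big)^2 .$$
If $x=(t,y)\in P$ and $\chi_p(x)\ne0$, then $y\in V_p$, so $(\Pi_pu_j)^\top y=u_j^\top y$. Hence
$$w=g\quad\text{on }P. \tag{4.7}$$

To estimate $w$, take $x$ in the supports of both $\beta_j$ and $\chi_p$. Then $\|y\|\le R$, so $\sigma\bar\alpha\le h(x)\le R$. Also $\|p-jRe_1\|\le h(x)+R\le2R$, so (4.4) applies. Since $\|y\|\le h(x)/\sigma$, the $i$th derivative of $((\Pi_pu_j)^\top y)^2$ has norm $\mathcal O(h(x)^{2-i}/\kappa)$. That of $\beta_j$ has norm $\mathcal O(h(x)^{-i})$.

Only $\mathcal O(1)$ terms are present at $x$. With (4.6), we obtain $\|\nabla^iw(x)\|=\mathcal O(\epsilon\,h(x)^{2-i}/\kappa)$ on the support of $w$. Therefore, everywhere,
$$|w|=\mathcal O(\epsilon^3),\qquad\|\nabla^2w\|=\mathcal O(\epsilon/\kappa),\qquad\|\nabla^3w\|=\mathcal O\Big(\frac{\epsilon}{\kappa\bar\alpha}\Big)=\mathcal O(1/C_0). \tag{4.8}$$
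Fix $C_0$ so that $\|\nabla^3w\|\le1/2$. Then take $n_0$ large enough that $\|\nabla^2w\|\le\epsilon$.

*Step 6: conclusion.* Let
$$f=f_0-g+w .$$
By (4.5) and (4.8), its Hessian is $2$-Lipschitz and has norm at most $1+\mathcal O(\epsilon)$. Moreover, $f(0)=0$ and $f\ge-3-\mathcal O(\epsilon^3)$. Thus $f\in\mathcal F$ for small $\epsilon_0$.

By (4.7), $f=f_0$ on $P\cup\{0\}$. The method is deterministic, so its first $N$ iterations on $f$ coincide with those on $f_0$, and they are regular.

For $k\le N$, choose $j\ge0$ with $|t_k-jR|\le R/2$, so that $\beta_j(x_k)=1$. Since $y=0$ at $x_k$,
$$\nabla^2_{yy}g(x_k)=(\mu+2\epsilon)\sum_i\beta_i(x_k)u_iu_i^\top\succeq(\mu+2\epsilon)u_ju_j^\top .$$
The Rayleigh quotient of $\nabla^2f(x_k)$ at $(0,u_j)$ is therefore at most $\mu-(\mu+2\epsilon)+\epsilon=-\epsilon$. □

We can now state the optimal orders.

**Corollary 4.1** *Fix $\theta,\gamma,\alpha_0,\alpha_{\max}$, and constants $\delta\le1/40$, $J\ge4$, $b\ge3$. Let $n$ be large and $\epsilon$ small. Among the instances of Algorithm 2.1 satisfying Assumption 2.3, the least worst-case number of evaluations over $\mathcal F$ is*

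*i) $\Theta(n^4\epsilon^{-3}/\log^3n)$ if $\rho(\alpha)=c\alpha^3$ with $c$ fixed;*

*ii) $\Theta(n^3\epsilon^{-3}/\log^2n)$ if $\rho$ may be any function satisfying Assumption 2.2.*

*In case (i), an instance that makes $\Omega(n^2)$ evaluations at every unsuccessful iteration needs $\Omega(n^5\epsilon^{-3}/\log^3n)$ evaluations in the worst case.*

**Proof.** The upper bounds are in Corollary 3.1. In Theorem 4.1, (2.5) gives $N=\Omega((n/\log n)^3\epsilon^{-3})$ in case (i), and $N=\Omega((n/\log n)^2\epsilon^{-3})$ in case (ii). Each of the $\Omega(N)$ unsuccessful iterations polls all of $D$. Since $D$ spans $\mathbb R^n$, it contains $n-1$ directions with linearly independent $y$-components. These directions give distinct points across all the unsuccessful iterations, so there are $\Omega(nN)$ evaluations. The last statement follows from the same count of unsuccessful iterations. □

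## 5 Concluding remarks

The bound $n^5\epsilon^{-3}$ is the true worst case of AHDS with coordinate polling and a fixed cubic forcing function. Within the class studied here, a method that samples a full Hessian stencil at every failure can gain at most a factor $\log^3n$ from better directions. Reusing the curvature direction gains a factor $n$, and tuning the forcing function gains a further factor $n/\log n$. Together, these changes reach the optimal order.

The lower bound uses determinism, the separation of the directions, and the fixed primary set. We do not know the optimal order when the primary set may change adaptively, since a method could then steer its iterates in order to measure curvature.

We also do not know whether an $\mathcal O(n/\log n)$-stencil with only $\mathcal O(n^2)$ elements exists. The stencil $S_1$ serves to identify the optimal order, and its constants are large. The natural candidate for computation is Algorithm 3.1 with $S_0$, which we have not tested numerically.
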